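\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Half-Duplex AWGN Single-Relay Channel: A Short Proof of the $9/8$ Bound for Partial Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Ong, Johnson, and Kellett on the half-duplex Gaussian relay channel with a fixed schedule and per-symbol power constraints. The theorem says that if the relay hears the source better than the destination does, then the partial-decode-forward rate is at most $9/8$ times the complete-decode-forward rate. We bound the relative gain by $uab/[(u+a)(a+b)(b+u)]$ for three positive numbers $u$, $a$, and $b$, and the arithmetic-geometric mean inequality finishes the proof. No calculus is used, and no optimization problem is solved. An explicit family of channels also shows that $9/8$ cannot be lowered and that the absolute gain is unbounded over all channels.
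\end{abstract}

\section{Introduction}

A relay that assists a wireless link by decoding may be asked to recover the whole source message, as in {\it complete-decode-forward (CDF)}, or just a part of it, as in {\it partial-decode-forward (PDF)}. Both strategies go back to Cover and El Gamal~\cite{cover}. On the full-duplex additive white Gaussian noise (AWGN) channel, PDF does no better than the better of CDF and direct transmission~\cite{elgamal}. With a half-duplex relay, the PDF rate~\cite{hm02,hm05} can exceed both the CDF rate~\cite{ong08} and the direct rate.

Ong, Johnson, and Kellett~\cite{ojk} showed that this advantage is at most 12.5\%. Their proof, the only earlier one we know of, uses four lemmas to solve two max-min problems. It then maximizes the resulting ratio in two stages, each with a sign analysis of a derivative: a fifth lemma optimizes over the relay's power, and a final step optimizes over the ratio of two link capacities.

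\subsection{Main Results}

We reprove their theorem in full. Here $R_\text{CDF}$ and $R_\text{PDF}$ are the rates of the two schemes, defined as in~\cite{ojk} and recalled in \eqref{eq:pdf} and \eqref{eq:cdf} below.

\begin{theorem}[Ong, Johnson, and Kellett] \label{thm:main}
For the half-duplex AWGN single-relay channel with a fixed schedule and per-symbol power constraints, suppose that all signal-to-noise ratios (SNRs) are positive and that the source-relay SNR exceeds the source-destination SNR. Then
\begin{equation}
R_\text{CDF} \leq R_\text{PDF} \leq \frac{9}{8} R_\text{CDF}.
\end{equation}
\end{theorem}

Our contribution is the observation that the bound on $R_\text{PDF}/R_\text{CDF}$ is a symmetric function of three quantities: the capacity of the direct link, and the amounts by which the source-relay link and the cooperative link to the destination exceed it. In these variables, both maximizations give way to the inequality $x+y \geq 2\sqrt{xy}$, and the 8 in the theorem is $2 \cdot 2 \cdot 2$.

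Separately, we prove that $9/8$ is the best constant in Theorem~\ref{thm:main}, and that $R_\text{PDF}-R_\text{CDF}$ is unbounded over the channels it covers. In~\cite{ojk}, the first statement is supported numerically and the second is raised as a possibility.

Several ingredients are not ours. The two rate bounds in Lemma~\ref{lem:rates} have the same values as those in \cite[Lemmas~2 and~4]{ojk}, and the idea of relaxing the power split separately in the two PDF constraints comes from that paper. We derive both bounds from the definitions. The weighted average that we use is weak linear-programming duality, a standard tool for half-duplex networks (see, e.g., \cite{bagheri}). Cardone et al.~\cite[eqs.~(3), (7), (10)]{cardone} write half-duplex rates in terms of excesses over the direct link. Finally, the identity and the inequality in Section~\ref{sec:upper} are classical. The inequality is often named after Ces\`aro, and is a form of Padoa's inequality~\cite{padoa}.

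\section{Background}

\subsection{Channel Model}

Nodes 0, 1, and 2 are the source, the relay, and the destination. Node $i$ sends $X_i$, and the received signals are $Y_1 = h_{01}X_0+Z_1$ and $Y_2 = h_{02}X_0+h_{12}X_1+Z_2$. The gains $h_{ij}$ are known constants, and the noises $Z_j \sim \mathcal{N}(0,N_j)$ are independent.

\subsection{Half-Duplex and Power Constraints}

Following a schedule agreed in advance, the relay listens (so $X_1=0$) for a fraction $\alpha$ of the time and transmits (so $Y_1=0$) for the remainder. Every symbol obeys $E[X_i^2] \leq P_i$. The three SNRs $\lambda_{ij} \triangleq h_{ij}^2P_i/N_j$ are taken to be positive.

\subsection{Achievable Rates}

Let $C(x) \triangleq \frac12 \log_2(1+x)$. While the relay transmits, the source spends a fraction $\beta$ of its power on cooperating with it, and the rest on data that bypass the relay. The rate is then limited by the two quantities~\cite{hm02,hm05}
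\begin{align*}
R_1(\alpha,\beta) &\triangleq \alpha C(\lambda_{01}) + (1-\alpha)\, C\big((1-\beta)\lambda_{02}\big),\\
R_2(\alpha,\beta) &\triangleq \alpha C(\lambda_{02})\\
&\quad + (1-\alpha)\, C\big(\lambda_{02}+\lambda_{12}+2\sqrt{\beta\lambda_{02}\lambda_{12}}\big).
\end{align*}
PDF may use any $\beta$, whereas CDF has $\beta=1$:
\begin{align}
R_\text{PDF} &\triangleq \max_{0\leq\alpha,\beta\leq1} \min\{R_1(\alpha,\beta),R_2(\alpha,\beta)\}, \label{eq:pdf}\\
R_\text{CDF} &\triangleq \max_{0\leq\alpha\leq1} \min\{R_1(\alpha,1),R_2(\alpha,1)\}. \label{eq:cdf}
\end{align}
These are \cite[eqs.~(2), (3)]{ojk}. As there, $G \triangleq R_\text{PDF}-R_\text{CDF}$ is called the gap, and $\bar G \triangleq G/R_\text{CDF}$ the normalized gap.

\section{CDF vs. PDF for $\lambda_{01}>\lambda_{02}$}

Define
\begin{gather*}
u \triangleq C(\lambda_{02}), \qquad a \triangleq C(\lambda_{01})-u,\\
b \triangleq C\big([\sqrt{\lambda_{02}}+\sqrt{\lambda_{12}}]^2\big)-u.
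\end{gather*}
All three are positive, since $\lambda_{01}>\lambda_{02}>0$ and $\lambda_{12}>0$.

\begin{lemma}\label{lem:rates}
If $\lambda_{01}>\lambda_{02}$, then
\begin{equation}
R_\text{PDF} \leq u+\frac{ab}{a+b}, \qquad R_\text{CDF} \geq \frac{(u+a)(u+b)}{u+a+b}. \label{eq:rates}
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:rates}]
As $C$ is increasing, $R_1 \leq u+\alpha a$ and $R_2 \leq u+(1-\alpha)b$ for all $\alpha,\beta\in[0,1]$. Hence
\[
\min\{R_1,R_2\} \leq \frac{bR_1+aR_2}{a+b} \leq u+\frac{ab}{a+b}.
\]
For $\beta=1$, we have $R_1=\alpha(u+a)$ and $R_2=u+b-\alpha b$. At $\alpha=\frac{u+b}{u+a+b} \in (0,1)$, both equal $\frac{(u+a)(u+b)}{u+a+b}$.
\end{IEEEproof}

\subsection{The Upper Bound on the Normalized Gap}\label{sec:upper}

Dividing the first bound in \eqref{eq:rates} by the second gives
\begin{align}
\frac{R_\text{PDF}}{R_\text{CDF}} &\leq \frac{(u+a+b)(ua+ab+bu)}{(u+a)(a+b)(b+u)} \nonumber\\
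&= 1+\frac{uab}{(u+a)(a+b)(b+u)} \label{eq:symmetric}\\
&\leq 1+\frac{uab}{2\sqrt{ua}\cdot2\sqrt{ab}\cdot2\sqrt{bu}} = \frac98. \nonumber
\end{align}
For the equality \eqref{eq:symmetric}, expand the numerator and the denominator in the first line. Each of the six monomials of the type $u^2a$ occurs once in both, while $uab$ occurs three times in the numerator and twice in the denominator.

Also, $R_\text{CDF}\leq R_\text{PDF}$ because \eqref{eq:pdf} allows $\beta=1$. This proves Theorem~\ref{thm:main}. \hfill$\blacksquare$

\subsection{A Note on the Tightness of the Lower Bound}

Since $ab<(u+a)(u+b)$, \eqref{eq:symmetric} gives $\bar G \leq u/(a+b)$. So $\bar G\to0$ when $\lambda_{02}$ is fixed, $\lambda_{01}>\lambda_{02}$, and either $\lambda_{01}$ or $\lambda_{12}$ tends to infinity.

\subsection{A Note on the Tightness of the Upper Bound}

The fraction in \eqref{eq:symmetric} equals $1/8$ exactly when $u=a=b$, which tells us where to look for extremal channels. For $L>0$, take
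\[
\lambda_{02}=L, \qquad \lambda_{01}=L^2+2L, \qquad \lambda_{12}=L^2+L.
\]
Then $u=C(L)$ and $C(\lambda_{01})=C(\lambda_{02}+\lambda_{12})=2u$. It follows that $R_1(\frac12,0)=R_2(\frac12,0)=3u/2$, and so $R_\text{PDF}\geq 3u/2$.

For CDF, the inequalities $[\sqrt{x}+\sqrt{y}]^2\leq2(x+y)$ and $C(2x)\leq C(x)+\frac12$ give, for every $\alpha\in[0,1]$,
\[
R_1(\alpha,1)=2\alpha u, \qquad R_2(\alpha,1)\leq(2-\alpha)u+\tfrac12.
\]
Averaging with weights $\frac13$ and $\frac23$ yields $R_\text{CDF}\leq(4u+1)/3$. Therefore
\begin{equation}
\frac{R_\text{PDF}}{R_\text{CDF}} \geq \frac{9u}{8u+2}, \qquad G\geq\frac{u-2}{6}.
\end{equation}
As $L\to\infty$, we have $u\to\infty$. Together with Theorem~\ref{thm:main}, this shows that $\bar G\to1/8$ and $G\to\infty$.

\section{Remarks}

The proof of Theorem~\ref{thm:main} consists of one weighted average for PDF, one choice of schedule for CDF, and the arithmetic-geometric mean inequality. It uses nothing about $C$ except that it is strictly increasing with $C(0)=0$, so the theorem holds for \eqref{eq:pdf} and \eqref{eq:cdf} with any such function.

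In our extremal family, $\lambda_{01}$ and $\lambda_{12}$ grow like the square of $\lambda_{02}$. There is thus no conflict with the high-SNR result of \cite[Sec.~IV-B]{ojk}, where the three SNRs grow in fixed proportion and $G$ stays bounded.

\end{document}
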